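# The Price of Calibration for Computation-Aware Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computation-aware Gaussian processes (CAGPs) avoid the cubic cost of regression by stopping a linear solver early and adding its uncertainty to the posterior. Fast solvers such as conjugate gradients (CG) adapt their coefficients to the data and are miscalibrated, while the solvers known to be strongly calibrated are affine. We ask how much accuracy *must* be given up for calibration. We determine the least variance that any calibrated $m$-step Krylov solver, affine or not, can report at a test point. This variance is at most $m+1$ times the mean squared error of CG, and the factor is sharp. Measured in iterations, however, the price is an absolute constant. Every $m$-step Krylov method that computes its coefficients from inner products is matched, at all test points simultaneously, by a calibrated method with $\mathcal O(m)$ steps. For CG, $41m$ steps always suffice and $3m$ are sometimes necessary. An exactly Bayesian CAGP realises the upper bounds.

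## 1 INTRODUCTION

Gaussian process (GP) regression on $d$ points requires a linear solve with a dense $d\times d$ Gramian. The computation-aware GPs of Wenger et al. (2022) replace this solve with a few steps of a probabilistic linear solver (PLS), and widen the posterior by the uncertainty that remains.

The usual solver is BayesCG (Cockayne et al., 2019), giving CAGP-CG. Its mean converges quickly, but its covariance does not describe its error. Hegde et al. (2025) proved that a calibrated PLS yields a calibrated CAGP, and built one from Gauss-Seidel iterations (CAGP-GS). In their experiments CAGP-CG eventually overtakes it, and they expect that combining the two methods would forfeit calibration.

This leaves open whether the trade-off is inherent. CG fits a polynomial to the observed data, and this dependence is what breaks its calibration. Could another nonlinear solver keep the benefit of the fit and still be calibrated? If not, how much is the fit worth? We answer both questions for Krylov solvers, with no assumptions on the kernel or the design.

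### 1.1 Contributions

- We find the smallest variance that a calibrated Krylov solver can report at a test point. A fixed polynomial attains it, so nonlinearity and randomisation bring no gain (Theorem 3).
- We show that, at equal iteration counts, calibration costs a factor of at most $m+1$ in squared error, and that this is sharp (Theorem 5).
- We show that a constant factor in iterations removes the loss entirely, in the Loewner order. This holds against every rule for computing coefficients from inner products (Theorem 6). For CG the constant lies between $3$ and $41$ (Theorem 7).
- We deduce that an exactly Bayesian CAGP, with the same leading complexity as CAGP-GS, reports a covariance no larger than the true error of CAGP-CG (Corollary 8).

### 1.2 Structure of the Paper

Section 2 recalls CAGPs, calibration and Krylov solvers. Section 3 identifies the best calibrated Krylov solver, and Section 4 compares it with uncalibrated ones. Section 5 turns the comparison into an algorithm, and Section 6 concludes. All proofs are in Appendix A.

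## 2 BACKGROUND

### 2.1 Computation-Aware GPs

Let $f\sim\mathcal{GP}(m_0,k)$ and $y=f(X)+\zeta$, where $X$ consists of $d$ points and $\zeta\sim\mathcal N(0,\sigma^2I)$. For a set $X'$ of $d_{\rm test}$ test points, put
$$G=k(X,X)+\sigma^2I,\qquad b=y-m_0(X),\qquad v^\star=G^{-1}b,\qquad V=k(X',X).$$
The exact posterior for $f(X')$ has mean $\bar m=m_0(X')+Vv^\star$ and covariance $\bar k=k(X',X')-VG^{-1}V^\top$. Under the model, $v^\star$ follows the *inverse prior* $\mathcal N(0,G^{-1})$. All expectations below refer to this model, and we assume exact arithmetic.

Given a PLS output $\mathcal N(\bar v,C)$ with $C=G^{-1}-D$, the CAGP has mean and covariance
$$\tilde m=m_0(X')+V\bar v,\qquad \tilde k=k(X',X')-VDV^\top=\bar k+VCV^\top .$$
The actual accuracy of the solver is measured by its *error matrix*
$$\mathcal E=\mathbb E\big[(v^\star-\bar v)(v^\star-\bar v)^\top\big],$$
which we assume to be finite. Since $f(X')-\bar m$ is independent of $y$,
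$$\mathbb E\big[(f(X')-\tilde m)(f(X')-\tilde m)^\top\big]=\bar k+V\mathcal EV^\top. \tag{1}$$

At a single test point $x$, write $a=k(X,x)$. The reported computational variance is then $a^\top Ca$, and the true one is $a^\top\mathcal Ea$. Every positive definite $G$ and every $a\in\mathbb R^d$ arise from some positive definite kernel on $d+1$ points: take $\sigma^2<\lambda_{\min}(G)$ and $k(x,x)$ large.

### 2.2 Calibrated Solvers

The following restates the definition of Cockayne et al. (2021) used by Hegde et al. (2025).

**Definition 1.** A PLS with output $\mathcal N(\bar v,C)$, where $C$ is a fixed matrix not depending on $b$, is *calibrated* if $v^\star-\bar v\sim\mathcal N(0,C)$.

Our lower bounds need only a weaker property. We call a PLS with fixed $C$ *conservative* if, for all $a\in\mathbb R^d$ and $t>0$,
$$\mathbb P\big(|a^\top(v^\star-\bar v)|>t\big)\le \mathbb P\big(|\mathcal N(0,a^\top Ca)|>t\big).$$

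Hegde et al. (2026) proved that every affine iterative method that fixes the solution can be made a calibrated PLS. They remark that their techniques do not reach non-affine methods. Reid et al. (2023) and Vyas et al. (2025) instead attach data-dependent covariances to CG, which places them outside Definition 1. The latter obtain a weaker $\chi^2$ form of calibration, which is exact when their postiterations are run to completion.

### 2.3 Krylov Solvers

Let $\Pi_m$ be the set of real polynomials $p$ of degree at most $m$ with $p(0)=1$. A vector $\bar v$ lies in $K_m(G,b)=\operatorname{span}(b,\dots,G^{m-1}b)$ exactly when $v^\star-\bar v=p(G)v^\star$ for some $p\in\Pi_m$.

**Definition 2.** An *$m$-step Krylov solver* returns $\bar v$ with $v^\star-\bar v=\rho(G)v^\star$, where $\rho\in\Pi_m$ is any measurable function of $G$, $b$ and independent auxiliary randomness. It *uses $n$ moments* if $\rho$ depends on $b$ only through
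$$T=(b^\top b,\ b^\top Gb,\ \dots,\ b^\top G^{n-1}b).$$

The moments are the quadratic information to which Hegde et al. (2025) attribute the miscalibration of BayesCG. CG minimises $\|v^\star-\bar v\|_G$ over $K_m(G,b)$ and uses $2m$ moments; we write $\mathcal E_m^{\rm CG}$ for its error matrix. Any method whose coefficients are computed from inner products of $b,Gb,\dots,G^mb$ uses at most $2m+1$ moments. This includes MINRES, steepest descent, Barzilai-Borwein steps, restarts and residual-based stopping rules.

A *fixed* polynomial $p(x)=1-xq(x)$ gives the solver $\bar v=q(G)b$. It is calibrated, with covariance
$$C_p=p(G)G^{-1}p(G)=G^{-1}-\big(2q(G)-Gq(G)^2\big),$$
which has the form that a CAGP requires.

Adaptive and fixed polynomials have been compared in other settings. For the *worst* right-hand side, CG is no better than the best fixed polynomial (Greenbaum, 1979; see also Liesen and Tichý, 2004). For certain large random matrices CG is asymptotically deterministic (Deift and Trogdon, 2021), and Pedregosa and Scieur (2020) design fixed polynomials that are optimal for a given spectral density. It is also classical that adaptively chosen *linear* information does not help for linear problems under a Gaussian prior (Traub et al., 1988). Here $G$ is arbitrary, $b$ is random and the information is quadratic, and we will see that adaptivity does help.

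## 3 CALIBRATED KRYLOV SOLVERS

For $a\in\mathbb R^d$, define
$$\gamma_m(a)=\min_{p\in\Pi_m}a^\top C_p\,a .$$
This is the squared $G$-norm error of $m$ steps of CG on the system with right-hand side $a$. Our first result shows that no use of the data improves on it.

**Theorem 3.** *Every conservative $m$-step Krylov solver, and in particular every calibrated one, satisfies*
$$a^\top Ca\ \ge\ \gamma_m(a)\qquad\text{for all }a\in\mathbb R^d .$$
*For each $a$, equality is attained by a calibrated solver with a fixed polynomial.*

The theorem places no limit on the computation used to choose $\rho$. The obstruction is statistical. There is a direction for $b$ along which every polynomial makes the same error in $a^\top v^\star$. The prior places $b$ far along that direction with a probability that a narrower Gaussian cannot account for.

This argument uses the far tails, and the optimal polynomial depends on $a$. The next result shows that in the eigendirections of $G$ a single polynomial suffices, and that approximate calibration gains at most a polylogarithmic factor.

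**Proposition 4.** *Let $\phi_1,\dots,\phi_d$ be an orthonormal eigenbasis of $G$, and consider an $m$-step Krylov solver reporting a fixed covariance $C$. There is $p\in\Pi_m$ with $\phi_i^\top C_p\phi_i\le A\,\phi_i^\top C\phi_i$ for all $i$, where*

1. *$A=1$ if the solver is conservative;*
2. *$A=32\log^3(11(m+1))$ if the law of $v^\star-\bar v$ is within total variation distance $1/4$ of $\mathcal N(0,C)$.*

## 4 THE PRICE OF CALIBRATION

### 4.1 The Price in Variance

We first give the calibrated solver the same number of steps as its competitor.

**Theorem 5.** *Let $m\ge1$.*

1. *If an $m$-step Krylov solver uses any number of moments and has error matrix $\mathcal E$, then some $p\in\Pi_m$ satisfies $C_p\preceq(m+1)\,\mathcal E$.*
2. *The factor is sharp for CG:*
$$\sup_{G,\,a}\ \frac{\gamma_m(a)}{a^\top\mathcal E^{\rm CG}_m\,a}=m+1,$$
*where the supremum is over all pairs with nonzero denominator.*

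By Theorem 3, the loss in part 2 is suffered by every calibrated $m$-step Krylov solver. In the examples that prove it, Proposition 4 shows that even approximate calibration forces $\operatorname{tr}(GC)$ to exceed $\operatorname{tr}(G\mathcal E_m^{\rm CG})$ by a factor of order at least $m/\log^3m$.

### 4.2 The Price in Iterations

The factor $m+1$ can be removed by multiplying $p$ by a Chebyshev polynomial. That takes of order $\sqrt{\operatorname{cond}(G)}\,\log(m+1)$ further steps, which can be far more than $m$. Our main result is that a constant multiple of the original work is always enough.

**Theorem 6.** *If an $m$-step Krylov solver uses $n$ moments and has error matrix $\mathcal E$, then some $p\in\Pi_{m+82n}$ satisfies*
$$C_p\preceq\mathcal E .$$

The bound does not involve $d$, the spectrum of $G$, or the rule that maps moments to coefficients. Because it holds in the Loewner order, one polynomial matches the adaptive solver at every test point. A bound on a single norm of the error would not imply this.

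The proof starts from the average polynomial $\mathbb E\rho$. An adaptive solver can beat its own average in an eigendirection only if the moments reveal something about the size of $b$ in that direction. Under the inverse prior, the amount revealed is bounded by a *polynomial* in the eigenvalue that vanishes at zero, and it can be large in only $\mathcal O(n)$ directions. A correction factor of degree $\mathcal O(n)$ annihilates those directions and damps the others by the required amount.

For CG we obtain a better constant, together with a lower bound.

**Theorem 7.** *Let $m\ge1$.*

1. *For every $G$, some $p\in\Pi_{41m}$ satisfies $C_p\preceq\mathcal E_m^{\rm CG}$. In particular, $\gamma_{41m}(a)\le a^\top\mathcal E_m^{\rm CG}a$ for all $a$.*
2. *There are $G$ and $a$ such that every calibrated Krylov solver with fewer than $3m$ steps has $a^\top Ca>a^\top\mathcal E_m^{\rm CG}a$.*

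## 5 A CALIBRATED CAGP WITH THE ACCURACY OF CG

The polynomials above depend on the spectrum of $G$, but they need not be computed. It is enough to take search directions from a Krylov space started at the *test points*.

**Algorithm 1** (CAGP-TP). *Input:* $G$, $b$, $V$ and a number of steps $N$.

1. Let the columns of $S$ be a basis for the column space of $[V^\top,\ GV^\top,\ \dots,\ G^{N-1}V^\top]$.
2. Set $\tilde m=m_0(X')+VS(S^\top GS)^{-1}S^\top b$.
3. Set $\tilde k=k(X',X')-VS(S^\top GS)^{-1}S^\top V^\top$, and return $(\tilde m,\tilde k)$.

Running CG on the vectors $k(X,x)$ is a long-established way to compute predictive variances (Gibbs and MacKay, 1997). What is new is the comparison with solvers that adapt to $y$.

**Corollary 8.** *CAGP-TP returns the exact conditional law of $f(X')$ given $S^\top y$, so $f(X')-\tilde m\sim\mathcal N(0,\tilde k)$. Let $\hat m$ be the predictive mean of an $m$-step Krylov solver that uses $n$ moments. If $N\ge m+82n$, or if the solver is CG and $N\ge41m$, then*
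$$\tilde k\ \preceq\ \mathbb E\big[(f(X')-\hat m)(f(X')-\hat m)^\top\big].$$

**Complexity.** CAGP-TP takes $N$ block products with $G$, for a total cost of $\mathcal O(Nd^2d_{\rm test}+dN^2d_{\rm test}^2)$. For $N=\mathcal O(m)$ and $d\gg m\,d_{\rm test}$, this is the same order as $m$ iterations of CAGP-GS, and no triangular solves are needed. Like CAGP-GS, it must be rerun for new test points.

**Preconditioning.** Let $B$ be invertible and independent of $y$. The system with matrix $BGB^\top$ and right-hand side $Bb$ has solution $B^{-\top}v^\star$, which again follows the inverse prior. All our results therefore hold for preconditioned solvers, with $V$ replaced by $VB^\top$. If $L$ is the lower triangle of $G$ and $D_G$ its diagonal, the choice $B=D_G^{1/2}L^{-\top}$ gives CG preconditioned by symmetric Gauss-Seidel. This hybrid of the two methods is thus also matched by a calibrated CAGP.

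## 6 CONCLUSION

A Krylov solver cannot both profit from adapting to the data and be calibrated. The profit can approach a factor of $m+1$ in squared error, but for methods driven by inner products it is never worth more than a constant factor in iterations.

The results have three limitations. First, the constants $41$ and $82$ are worst-case bounds that we have not optimised, and we do not know whether $3m$ steps always suffice for CG. Second, the lower bounds concern Krylov means with data-independent covariances, and the extremal examples use specially constructed kernels. We report no experiments, and the price for standard kernels may be much smaller. Third, the cost of CAGP-TP grows with the number of test points, so CAGP-CG remains cheaper for large test sets.

---

# Supplementary Materials

## A Proofs of Theoretical Results

**Spectral Coordinates.** Let $(\lambda_i,\phi_i)$ be orthonormal eigenpairs of $G$, and put
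$$z_i=\lambda_i^{1/2}\phi_i^\top v^\star,\qquad e_i=\lambda_i^{1/2}\phi_i^\top(v^\star-\bar v),\qquad \alpha_i=\lambda_i^{-1/2}\phi_i^\top a .$$
The $z_i$ are independent standard Gaussians, and
$$e_i=\rho(\lambda_i)z_i,\qquad a^\top(v^\star-\bar v)=\alpha^\top e,\qquad \gamma_m(a)=\min_{p\in\Pi_m}\sum_i\alpha_i^2p(\lambda_i)^2 .$$
CG minimises $\|e\|^2=\sum_iz_i^2\rho(\lambda_i)^2$, so for CG we have $\|e\|\le\|z\|$.

With $t(x)=(x,\dots,x^n)^\top$ and $t_i=t(\lambda_i)$, the moments are $T=\sum_iz_i^2t_i$. They are unchanged when any $z_i$ changes sign. A solver that uses moments therefore has $\mathbb E[e_ie_j]=0$ for $i\ne j$, and for any $A>0$,
$$C_p\preceq A\,\mathcal E\iff p(\lambda_i)^2\le A\,\mathbb Ee_i^2\ \text{ for all }i. \tag{A.1}$$

The value vectors $(p(\lambda_i))_{i\le d}$, $p\in\Pi_m$, form a closed affine subspace. Every bounded sequence of value vectors thus has a subsequence converging to a value vector. We call this *passing to a limit*.

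**Reference Sets.** A *reference set* for $\Pi_m$ is a set $J$ of $m+1$ indices with distinct eigenvalues. Its weights are
$$c_i=\prod_{j\in J\setminus\{i\}}\frac{\lambda_j}{\lambda_j-\lambda_i},\qquad i\in J.$$
By Lagrange interpolation at $0$, the vectors $(p(\lambda_i))_{i\in J}$, $p\in\Pi_m$, fill the hyperplane $\sum_Jc_ix_i=1$. Hence, for $w_i>0$,
$$\min_{p\in\Pi_m}\sum_{i\in J}w_i\,p(\lambda_i)^2=\Big(\sum_{i\in J}c_i^2/w_i\Big)^{-1}. \tag{A.2}$$
The following is a classical fact of discrete Chebyshev approximation.

**Lemma A.1.** *Let $s_1,\dots,s_d\ge0$. If $\sum_J|c_i|s_i\ge1$ for every reference set $J$, then some $p\in\Pi_m$ has $|p(\lambda_i)|\le s_i$ for all $i$.*

*Proof.* The constraints define convex subsets of the $m$-dimensional affine space $\Pi_m$. By Helly's theorem it suffices to satisfy any $m+1$ or fewer of them. If these involve at most $m$ distinct eigenvalues, take $p$ vanishing at all of them. Otherwise they form a reference set, and the hypothesis says that its hyperplane meets the box $\prod_J[-s_i,s_i]$. ∎

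### Proof of Theorem 3

Attainment follows from the definition of $\gamma=\gamma_m(a)$. For the lower bound we may assume $\gamma>0$. Let $p^\star$ be a minimiser, and put $u_i=\alpha_ip^\star(\lambda_i)$. The normal equations give
$$\sum_i\alpha_i\,p(\lambda_i)\,u_i=\|u\|^2=\gamma\qquad\text{for every }p\in\Pi_m. \tag{A.3}$$
The support of $u$ carries at least $m+1$ distinct eigenvalues, since otherwise some $p$ would make the left side vanish. By interpolation, there is therefore a constant $M$ such that every $p\in\Pi_m$ satisfies
$$\max_i|p(\lambda_i)|\le M\max_{i:\,u_i\ne0}|p(\lambda_i)| .$$

Consider the event $\Omega_\tau=\{\|z-\tau u\|_\infty\le1\}$. As $\tau\to\infty$,
$$\mathbb P(\Omega_\tau)\ge\exp\big(-\tau^2\gamma/2-\mathcal O(\tau)\big).$$
On $\Omega_\tau$, for large $\tau$, we have $|z_i|\ge\tau|u_i|/2$ for all $i$. Since $e_i=\rho(\lambda_i)z_i$, this gives $\max_i|\rho(\lambda_i)|\le M'\|e\|/\tau$. By (A.3),
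$$\alpha^\top e=\tau\gamma+\sum_i\alpha_i\rho(\lambda_i)(z_i-\tau u_i)\ \ge\ \tau\gamma-M''\|e\|/\tau,$$
where $M'$ and $M''$ are deterministic and independent of $\tau$. Thus
$$\Omega_\tau\subset\{\|e\|>\tau^{3/2}\}\cup\{\alpha^\top e\ge\tau\gamma-M''\tau^{1/2}\}.$$

The solver is conservative, so each $e_i$ has Gaussian tails. The first event therefore has probability at most $\exp(-c\tau^3)$ for some $c>0$ and all large $\tau$. If $a^\top Ca=0$, the second event has probability zero for large $\tau$, which is a contradiction. Otherwise its probability is at most
$$\exp\Big(-(1-o(1))\frac{\tau^2\gamma^2}{2\,a^\top Ca}\Big).$$
Comparing coefficients of $\tau^2$ gives $\gamma\ge\gamma^2/(a^\top Ca)$, as required. ∎

### Proof of Proposition 4

Put $s_i^2=\lambda_i\phi_i^\top C\phi_i$ and fix a reference set $J$. By Lemma A.1 it suffices to show that $\sqrt A\sum_J|c_i|s_i\ge1$.

**Conservative Solvers.** Let $s_i'>s_i$. Take $\alpha_i=\pm(|c_i|/s_i')^{1/2}$ on $J$ and $\alpha_i=0$ elsewhere. By (A.2), $\gamma_m(a)=(\sum_J|c_i|s_i')^{-1}$ for every choice of signs. The average of $a^\top Ca$ over the signs is $\sum_J\alpha_i^2s_i^2\le\sum_J|c_i|s_i'$. Theorem 3 now gives $\sum_J|c_i|s_i'\ge1$, and we let $s_i'\downarrow s_i$.

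**Approximately Calibrated Solvers.** Put $r=m+1$ and consider three events.

- The first is that $|e_i|\le s_i\sqrt{2\log 8r}$ for all $i\in J$. By a union bound it fails with probability at most $1/4$ under the Gaussian law, hence at most $1/2$ under the true law.
- The second is that $|z_i|\ge1/(4r)$ for all $i\in J$. It fails with probability at most $1/(2\sqrt{2\pi})<1/5$.
- The third is that $\sum_J|c_i|s_i|z_i|^{-1}\mathbf 1\{|z_i|\ge1/(4r)\}\le4\log(11r)\sum_J|c_i|s_i$. Each truncated reciprocal has mean at most $1+\log4r\le\log11r$. By Markov's inequality this event fails with probability at most $1/4$.

All three hold together with positive probability, and then
$$1=\sum_Jc_i\,e_i/z_i\le\sqrt{32\log^3(11r)}\,\sum_J|c_i|s_i.\qquad∎$$

### Proof of Theorem 5

The variables $z_i^{-2}$ follow the Lévy distribution, with $\mathbb E\exp(-\theta z_i^{-2})=\exp(-\sqrt{2\theta})$. Hence $\sum_i\beta_i^2z_i^{-2}$ has the same law as $\|\beta\|_1^2z_1^{-2}$, and for $\beta\neq0$,
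$$\mathbb E\Big[\Big(\sum_i\beta_i^2/z_i^2\Big)^{-1}\Big]=\|\beta\|_1^{-2}. \tag{A.4}$$

**Upper Bound.** Put $s_i^2=\mathbb Ee_i^2$, let $s_i'>s_i$, and fix a reference set $J$. Applying Cauchy-Schwarz to $1=\sum_Jc_ie_i/z_i$ gives
$$\sum_J(e_i/s_i')^2\ \ge\ \Big(\sum_J(c_is_i')^2/z_i^2\Big)^{-1}.$$
Taking expectations and using (A.4), we get $m+1\ge(\sum_J|c_i|s_i')^{-2}$. Let $s_i'\downarrow s_i$, and apply Lemma A.1 to the numbers $\sqrt{m+1}\,s_i$. Part 1 follows from (A.1). It also bounds the supremum in part 2 by $m+1$.

**Sharpness.** Let $G$ have $d=m+1$ distinct eigenvalues, with weights $c$, and take $\alpha=(1,\dots,1)^\top$. By (A.2) and (A.4),
$$\gamma_m(a)=\min_{p\in\Pi_m}\operatorname{tr}(GC_p)=\|c\|_2^{-2},\qquad a^\top\mathcal E_m^{\rm CG}a=\operatorname{tr}(G\mathcal E_m^{\rm CG})=\|c\|_1^{-2}.$$
It remains to make the $|c_i|$ asymptotically equal. Let $l=\lfloor(m+1)/2\rfloor$, and for $j=1,\dots,l$ put
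$$\beta_j=j\prod_{i\le l,\ i\ne j}\Big(\frac{i}{i-j}\Big)^2 .$$
If $m+1$ is even, take the eigenvalues $j$ and $j+\delta\beta_j$ for $j\le l$. Then $\delta|c_i|\to1$ for every $i$ as $\delta\downarrow0$. If $m+1$ is odd, take $j$ and $j+\delta\beta_j/j$ for $j\le l$, together with $\delta$. Then $|c_i|\to1$ for every $i$. In both cases $\|c\|_1^2/\|c\|_2^2\to m+1$. ∎

### Lemmas for Theorems 6 and 7

The first lemma is a self-consistent bound on an expected inverse. Its part (b) plays the role of the leverage-score reweighting of Cohen et al. (2015).

**Lemma A.2.** *Let $\ell\in\{1,2\}$, $\varepsilon>0$ and $t_1,\dots,t_d\in\mathbb R^n$. Define*
$$W=\varepsilon I+\sum_jz_j^{2\ell}t_jt_j^\top,\qquad \Sigma=\mathbb E\,W^{-1},\qquad g_i=\Sigma^{1/2}t_i .$$
*Let $W_{-i}$ omit the $i$th term of the sum, and put $\kappa_i=t_i^\top W_{-i}^{-1}t_i$ and $\omega_i=(1+\kappa_iz_i^{2\ell})^{-1}$.*

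*(a) If $Y=\omega_iY_0$, where $Y_0$ is a square-integrable function of $(z_j)_{j\ne i}$, then*
$$(\mathbb EY)^2\le(1+4\ell\|g_i\|^2)\,\mathbb E[z_i^{2\ell}Y^2].$$

*(b) It holds that $\displaystyle\sum_i\frac{g_ig_i^\top}{1+4\ell\|g_i\|^2}\preceq I$.*

*Proof.* The Sherman-Morrison formula gives
$$t_i^\top W^{-1}=\omega_i\,t_i^\top W_{-i}^{-1}. \tag{A.5}$$
In particular, $\mathbb E[\kappa_i\omega_i]=\|g_i\|^2$.

Let $\mathbb E_i$ integrate over $z_i$ alone, and put $\psi=z_i^{2-\ell}+2\ell\kappa_iz_i^\ell\omega_i$. Gaussian integration by parts gives $\mathbb E_i[z_i^2\omega_i]=\mathbb E_i[\omega_i+z_i\partial_i\omega_i]$. Since $z_i\partial_i\omega_i=-2\ell\kappa_iz_i^{2\ell}\omega_i^2$, this reads
$$\mathbb E_i\omega_i=\mathbb E_i\big[z_i^2\omega_i+2\ell\kappa_iz_i^{2\ell}\omega_i^2\big]=\mathbb E_i\big[z_i^\ell\omega_i\psi\big].$$
Since $\mathbb Ez_i^{4-2\ell}=1$, the same identity gives
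$$\mathbb E_i\psi^2=1+4\ell\kappa_i\,\mathbb E_i\big[z_i^2\omega_i+\ell\kappa_iz_i^{2\ell}\omega_i^2\big]\le1+4\ell\kappa_i\,\mathbb E_i\omega_i .$$
Thus $\mathbb EY=\mathbb E[z_i^\ell Y\psi]$ and $\mathbb E\psi^2\le1+4\ell\|g_i\|^2$. Cauchy-Schwarz proves (a).

For fixed $h\in\mathbb R^n$, (A.5) lets us apply (a) to $Y=t_i^\top W^{-1}h$. Summing over $i$,
$$\sum_i\frac{(t_i^\top\Sigma h)^2}{1+4\ell\|g_i\|^2}\le\mathbb E\big[h^\top W^{-1}(W-\varepsilon I)W^{-1}h\big]\le h^\top\Sigma h .$$
Substituting $h=\Sigma^{-1/2}u$ gives (b). ∎

The second lemma builds the correction factor. The partition in its proof is the standard paving argument for nonnegative matrices (Berman et al., 1988).

**Lemma A.3.** *Let $\mu,\nu$ be positive integers, and let $g_1,\dots,g_d\in\mathbb R^n$ satisfy $\sum_ig_ig_i^\top/(1+\mu\|g_i\|^2)\preceq I$. There is a polynomial $R$ on $\mathbb R^n$, of total degree at most $8\mu+2\nu+4$, with $R(0)=1$ and*
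$$R(g_i)^2\,(1+2\nu\|g_i\|^2)\le1\qquad\text{for all }i.$$

*Proof.* Let $\mathcal B=\{i:\|g_i\|>1\}$, and put $\theta_i=g_i/\|g_i\|$ for $i\in\mathcal B$. The hypothesis gives
$$\sum_{i\in\mathcal B}\theta_i\theta_i^\top\preceq(\mu+1)I. \tag{A.6}$$
The symmetric nonnegative matrix $M_{ij}=(\theta_i^\top\theta_j)^2$ therefore has unit diagonal and off-diagonal row sums at most $\mu$.

Partition $\mathcal B$ into $2\mu$ classes $\mathcal B_l$, possibly empty, so as to minimise the sum of $M_{ij}$ over distinct pairs in the same class. Moving one index cannot decrease this sum. Hence each off-diagonal row sum within a class is at most $\mu/(2\mu)=1/2$. By a Neumann series, the system
$$\sum_{i\in\mathcal B_l}\beta_iM_{ij}=\|g_j\|^{-2},\qquad j\in\mathcal B_l,$$
has a solution with $|\beta_i|\le2$.

Put $Q_l(u)=\sum_{i\in\mathcal B_l}\beta_i(\theta_i^\top u)^2$. Then $Q_l(g_j)=1$ for $j\in\mathcal B_l$, and (A.6) gives $\sum_l|Q_l(u)|\le2(\mu+1)\|u\|^2$. Define
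$$R(u)=(1-\|u\|^2)^{2\mu+2+\nu}\prod_{l=1}^{2\mu}\big(1-Q_l(u)\big).$$
This has the stated degree, equals $1$ at the origin, and vanishes at $g_j$ for $j\in\mathcal B$. For $\|u\|\le1$,
$$|R(u)|\le\exp\big(-(2\mu+2+\nu)\|u\|^2+2(\mu+1)\|u\|^2\big)=e^{-\nu\|u\|^2}\le(1+2\nu\|u\|^2)^{-1/2},$$
which covers the remaining indices. ∎

The third lemma limits what any function of the moments can exploit about one coordinate. Its proof uses the integration by parts device of Malliavin calculus, in the following form (Nualart, 2006, Section 1.3). Let $x$ be a standard Gaussian vector, and let $\xi$ be a smooth vector field with Jacobian $\nabla\xi$. Suppose that $\xi$ and its derivatives have polynomial growth, and put $\Delta=x^\top\xi-\operatorname{div}\xi$. Then, for smooth $F$ with the same growth,
$$\mathbb E[F\Delta]=\mathbb E[\xi^\top\nabla F],\qquad \mathbb E\Delta^2=\mathbb E\|\xi\|^2+\mathbb E\operatorname{tr}\big((\nabla\xi)^2\big). \tag{A.7}$$

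**Lemma A.4.** *For every $G$ and $n\ge1$ there is $r\in\Pi_{82n}$ such that, for every $i$ and every bounded measurable $Y:\mathbb R^n\to\mathbb R$,*
$$r(\lambda_i)^2\,\big(\mathbb E\,Y(T)\big)^2\le\mathbb E\big[z_i^2\,Y(T)^2\big].$$

*Proof.* Fix $\varepsilon>0$, and take $W$ and $\Sigma$ from Lemma A.2 with $\ell=2$ and $t_j=t(\lambda_j)$. Let $z'\sim\mathcal N(0,I_n)$ be independent of $z$, and put $T_\varepsilon=T+2\sqrt\varepsilon\,z'$. Fix $i$, and suppose first that $Y$ is smooth with compact support.

**Integration by Parts.** Put $h=W^{-1}t_i$ and $u_j=t_j^\top h$. Define a vector field in the variables $(z,z')$ by
$$\xi=\big(z_1^3u_1,\ \dots,\ z_d^3u_d,\ \sqrt\varepsilon\,h\big).$$
It satisfies the growth conditions because $W\succeq\varepsilon I$. The derivative of $T_\varepsilon$ along $\xi$ is
$$2\sum_jz_j^4t_jt_j^\top h+2\varepsilon h=2Wh=2t_i .$$
Hence (A.7) gives $\mathbb E\Delta=0$ and
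$$\mathbb E[Y(T_\varepsilon)\Delta]=2\,\mathbb E[t_i^\top\nabla Y(T_\varepsilon)]. \tag{A.8}$$

**Variance Computation.** We have $\partial_lu_j=-4z_l^3(t_j^\top W^{-1}t_l)u_l$. In particular $z_j\partial_j(u_j^2)\le0$, so integration by parts gives
$$\mathbb E[z_j^6u_j^2]=5\,\mathbb E[z_j^4u_j^2]+\mathbb E[z_j^5\partial_j(u_j^2)]\le5\,\mathbb E[z_j^4u_j^2].$$

The field $\xi$ does not depend on $z'$, so only the $d\times d$ block of its Jacobian contributes to $\operatorname{tr}((\nabla\xi)^2)$. Almost surely that block equals $Z(3I-4H)UZ^{-1}$, where
$$Z=\operatorname{diag}(z_j),\qquad U=\operatorname{diag}(z_j^2u_j),\qquad H_{jl}=z_j^2z_l^2\,t_j^\top W^{-1}t_l .$$
Since $0\preceq H\preceq I$, the matrix $3I-4H$ has norm at most $3$. Thus
$$\operatorname{tr}\big((\nabla\xi)^2\big)\le\|(3I-4H)U\|_F^2\le9\sum_jz_j^4u_j^2 .$$
Combining these bounds in (A.7),
$$\mathbb E\Delta^2\le14\,\mathbb E\Big[\sum_jz_j^4u_j^2+\varepsilon\|h\|^2\Big]=14\,\mathbb E[h^\top Wh]=14\,\|g_i\|^2 .$$

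**Size Biasing.** Weighting the law of $z_i^2$ by $z_i^2$ turns $\chi^2_1$ into $\chi^2_3$. So, with an independent $\chi\sim\chi_2^2$, every bounded $F$ satisfies
$$\mathbb E[z_i^2F(T_\varepsilon)]=\mathbb E\,F(T_\varepsilon+\chi t_i).$$
We now use, in turn, integration by parts in $z_i$, this identity, and (A.8) applied to the translates of $Y$:
$$\begin{aligned}\mathbb E\,Y(T_\varepsilon)&=\mathbb E\big[z_i^2\,(Y-2t_i^\top\nabla Y)(T_\varepsilon)\big]\\&=\mathbb E\big[(Y-2t_i^\top\nabla Y)(T_\varepsilon+\chi t_i)\big]\\&=\mathbb E\big[Y(T_\varepsilon+\chi t_i)(1-\Delta)\big].\end{aligned}$$
By Cauchy-Schwarz,
$$\big(\mathbb E\,Y(T_\varepsilon)\big)^2\le(1+14\|g_i\|^2)\,\mathbb E[z_i^2Y(T_\varepsilon)^2].$$

**The Polynomial.** By Lemma A.2(b), Lemma A.3 applies with $\mu=8$ and $\nu=7$, giving $R$ of degree at most $82$. Put $r_\varepsilon(x)=R(\Sigma^{1/2}t(x))$. Since $t(0)=0$, we have $r_\varepsilon\in\Pi_{82n}$. Moreover $|r_\varepsilon(\lambda_i)|\le1$ and
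$$r_\varepsilon(\lambda_i)^2\big(\mathbb E\,Y(T_\varepsilon)\big)^2\le\mathbb E[z_i^2Y(T_\varepsilon)^2].$$
The polynomial $r_\varepsilon$ depends on neither $i$ nor $Y$. Passing to a limit as $\varepsilon\downarrow0$ proves the lemma for smooth compactly supported $Y$. Such functions are dense in $L^2$ of the finite measure $\mathbb E[(1+z_i^2)\mathbf 1\{T\in\cdot\}]$, and both sides of the claimed inequality are continuous in that space. The general case follows. ∎

### Proof of Theorem 6

Suppose first that the coefficients of $\rho$ are bounded. Take $r$ from Lemma A.4 (or $r=1$ if $n=0$), and put $p=r\cdot\mathbb E\rho\in\Pi_{m+82n}$. Let $Y(T)$ be the average of $\rho(\lambda_i)$ over the auxiliary randomness. Lemma A.4 and Jensen's inequality give
$$p(\lambda_i)^2\le\mathbb E[z_i^2Y(T)^2]\le\mathbb E[z_i^2\rho(\lambda_i)^2]=\mathbb Ee_i^2 .$$

In general, replace $\rho$ by the constant polynomial $1$ on the event that some coefficient exceeds $M$ in absolute value. The modified solver still uses $n$ moments. By dominated convergence, its values of $\mathbb Ee_i^2$ tend to the original ones as $M\to\infty$. Passing to a limit and applying (A.1) completes the proof. ∎

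### Proof of Theorem 7

**Upper Bound.** Take $W$ and $\Sigma$ from Lemma A.2 with $\ell=1$, $t(x)=(x,\dots,x^m)^\top$ and $t_j=t(\lambda_j)$. Define
$$\rho_\varepsilon(x)=1-t(x)^\top W^{-1}\sum_jz_j^2t_j .$$
This solves the least squares problem defining CG, with an added ridge penalty $\varepsilon$. The vector $(z_i\rho_\varepsilon(\lambda_i))_i$ therefore has norm at most $\|z\|$, and it converges to the CG error $e$ as $\varepsilon\downarrow0$.

By (A.5) and the identity $1-\omega_i\kappa_iz_i^2=\omega_i$,
$$\rho_\varepsilon(\lambda_i)=\omega_i\Big(1-t_i^\top W_{-i}^{-1}\sum_{j\ne i}z_j^2t_j\Big).$$
Lemma A.2(a) now gives
$$\big(\mathbb E\rho_\varepsilon(\lambda_i)\big)^2\le(1+4\|g_i\|^2)\,\mathbb E[z_i^2\rho_\varepsilon(\lambda_i)^2].$$
By Lemma A.2(b), Lemma A.3 applies with $\mu=4$ and $\nu=2$, giving $R$ of degree at most $40$. The polynomial
$$p_\varepsilon(x)=R(\Sigma^{1/2}t(x))\,\mathbb E\rho_\varepsilon(x)$$
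lies in $\Pi_{41m}$ and satisfies $p_\varepsilon(\lambda_i)^2\le\mathbb E[z_i^2\rho_\varepsilon(\lambda_i)^2]$. The right side tends to $\mathbb Ee_i^2$ by dominated convergence. Passing to a limit and applying (A.1) proves part 1.

**Reduction of the Lower Bound.** Let $s_i^2=\mathbb Ee_i^2$ for $m$ steps of CG. It suffices to find $G$ and a reference set $J$ for $\Pi_{3m-1}$ with
$$\sum_J|c_i|s_i<1. \tag{A.9}$$
Indeed, choose $s_i'>s_i$ with $\theta=\sum_J|c_i|s_i'<1$. Put $\alpha_i^2=|c_i|/s_i'$ on $J$ and $\alpha_i=0$ elsewhere. Then $a^\top\mathcal E_m^{\rm CG}a\le\theta$, whereas $\gamma_{3m-1}(a)=1/\theta$ by (A.2). Theorem 3 then gives part 2.

**The Case $m=1$.** Let $G_0=\operatorname{diag}(1,2,\eta,\dots,\eta)$, with $M\ge2$ copies of $\eta=1/M$, and let $J=\{1,2,3\}$. Put $Q=z_1^2+z_2^2$ and $Z=\eta\sum_{i\ge3}z_i^2$. One step of CG has $\rho(x)=1-\tau x$, where
$$\tau=\frac{z_1^2+2z_2^2+Z}{z_1^2+4z_2^2+\eta Z}.$$
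Thus
$$0\le\eta\tau\le1,\qquad \frac{Z}{4(Q+\eta Z)}\le\tau\le1+\frac{Z}{Q+\eta Z}.$$

Let $\Lambda=\mathbb E[Z^2/(Q+\eta Z)]$, which is finite. As $M\to\infty$ we have $Z\to1$ almost surely, and $\mathbb EQ^{-1}=\infty$. Fatou's lemma therefore gives $\Lambda\to\infty$.

By exchangeability of $z_3,z_4,\dots$,
$$s_3^2=\mathbb E[Z(1-\eta\tau)^2]\le1-\eta\,\mathbb E[Z\tau]\le1-\eta\Lambda/4 .$$
For $i=1,2$, the bound $|\rho(\lambda_i)|\le3+2Z/(Q+\eta Z)$ gives $s_i^2\le36+8\Lambda$. The weights satisfy $c_1,c_2=\mathcal O(\eta)$ and $c_3=1+\mathcal O(\eta)$. Hence
$$\sum_J|c_i|s_i\le1-\eta\Lambda/8+\mathcal O\big(\eta\sqrt{1+\Lambda}\big),$$
which is below $1$ for large $M$. Fix such an $M$.

**The Case $m\ge2$.** For small $\varepsilon>0$, put $\delta=\varepsilon^{m-5/4}$ and
$$G=\delta G_0\oplus\operatorname{diag}\big(1+\varepsilon,\ 1+2\varepsilon,\ \dots,\ 1+(3m-3)\varepsilon\big).$$
Let $J$ consist of the first three indices and the whole second block, so that $|J|=3m$. As $\varepsilon\downarrow0$, the first three weights converge to those for $G_0$. The others are $\mathcal O(\delta^3\varepsilon^{-(3m-4)})=\mathcal O(\varepsilon^{1/4})$, and $s_i\le\sqrt d$ throughout. So (A.9) follows once we show that $s_1,s_2,s_3$ converge to their values for one step on $G_0$.

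Fix $z$ with nonzero entries. Let $\rho$ be the $m$-step CG polynomial for $G$, and let $\tau$ be as above. The trial polynomial $(1-\tau x/\delta)(1-x)^{m-1}$ is $\mathcal O(\varepsilon^{1/4})$ on the second block. At $x=\delta\lambda$, for each eigenvalue $\lambda$ of $G_0$, it tends to $1-\tau\lambda$. Hence $\limsup\|e\|^2$ is at most the one-step minimum for $G_0$.

On the other hand, $|\rho(\lambda_i)|\le\|z\|/|z_i|$ for every $i$. Interpolate $\rho$ at the $m+1$ points $0,\delta,1+\varepsilon,\dots,1+(m-1)\varepsilon$, and evaluate at $\delta\lambda$. The first two Lagrange polynomials tend to $1-\lambda$ and $\lambda$. The others are $\mathcal O(\delta^2\varepsilon^{-(m-2)})=o(1)$. Therefore
$$\rho(\delta\lambda)=1-\big(1-\rho(\delta)\big)\lambda+o(1).$$
Every limit point of the values of $\rho$ on the first block thus comes from a polynomial in $\Pi_1$ that attains the one-step minimum for $G_0$. That minimiser is unique, so $\rho(\delta\lambda)\to1-\tau\lambda$. Since $e_i^2\le\|z\|^2$, dominated convergence gives the convergence of $s_1,s_2,s_3$. ∎

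### Proof of Corollary 8

The matrix $S$ does not depend on $y$, so Gaussian conditioning on $S^\top b$ gives the formulae in Algorithm 1. In particular, $\tilde k$ is the smallest mean squared error matrix, in the Loewner order, among predictors that are functions of $S^\top b$.

Let $p(x)=1-xq(x)\in\Pi_N$ be the polynomial from Theorem 6 or Theorem 7. The columns of $q(G)V^\top$ lie in the range of $S$, so $m_0(X')+Vq(G)b$ is such a predictor. Applying (1) to it gives
$$\tilde k\preceq\bar k+VC_pV^\top\preceq\bar k+V\mathcal EV^\top .$$
By (1) again, the right side is the mean squared error matrix of $\hat m$. ∎
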